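\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sPhi}{\mathsf{\Phi}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\deq}{\triangleq}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Information Maximization and Distortion Minimization with Feedback\\ over Arbitrary Discrete Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider feedback encoders that maximize the mutual information between a continuous real source and the channel outputs, and ask how small they can make the MMSE. Xu showed that posterior matching minimizes the MMSE of the next step when the channel satisfies an identifiability condition and two symmetry conditions. We first remove all three conditions. For every discrete memoryless channel and every source of finite variance, the minimum is attained by posterior matching with an optimized input law and input order.

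Our main result removes the restriction to one step. For every discrete memoryless channel of positive capacity, we give a multi-letter formula for the best exponential decay rate of the MMSE that information-maximizing encoders can guarantee uniformly over all steps and all continuous sources on $[0,1]$. For erasure channels, binary-input symmetric channels and low-noise $k$-ary symmetric channels, the rate is a Chernoff information and posterior matching attains it. Posterior matching with a fixed order has a strictly smaller rate on every asymmetric binary channel with positive transition probabilities, and on some channels that satisfy all of Xu's conditions.
\end{abstract}

\section{Introduction}
The posterior matching scheme of Shayevitz and Feder \cite{SF}, which generalizes the Horstein scheme \cite{Horstein}, conveys the largest possible mutual information about a real source in every channel use. Many other encoders do the same. Xu \cite{Xu} proposed to choose among them by greedily minimizing the MMSE at each step. The main theorem of \cite{Xu} states that posterior matching solves this problem, essentially uniquely, under three conditions: the rows of the channel are linearly independent, the capacity-achieving input is uniform, and a Gram matrix $\bK$ of the rows is constant on its diagonal and constant off it.

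We improve that theorem in two respects. Theorem~\ref{th:greedy} solves the greedy problem for every discrete memoryless channel (DMC). Theorem~\ref{th:main}, the main result, drops greediness and optimizes over all information-maximizing encoders. For every DMC of positive capacity, the best MMSE exponent that can be guaranteed uniformly over all steps and all continuous sources on $[0,1]$ is
\begin{align}
\cE^*=\sup_{0<s<1}\min\{B(s),G(s)\}. \label{eq:intro}
\end{align}
Here $B$ measures how fast one bit with an arbitrary prior can be resolved under information maximization, and $G$ is a Gallager function under the same constraint. Both are limits of finite-dimensional problems, and neither can be omitted.

Operationally, \eqref{eq:intro} tells us whether the greedy choice is a good one in the long run. It is on erasure channels, binary-input symmetric channels and low-noise $k$-ary symmetric channels, where \eqref{eq:intro} becomes single-letter (Theorem~\ref{th:pm_opt}). It need not be in general. On some channels satisfying Xu's three conditions, posterior matching is greedily optimal at every step, yet another information-maximizing encoder has exponentially smaller MMSE (Theorem~\ref{th:pm_sub}).

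Among earlier works, the closest to Theorem~\ref{th:greedy} besides \cite{Xu} is \cite{XuQ}, which treats noiseless quantization with a prescribed output law and also arrives at intervals in an optimized order. Exponential upper bounds on the error of the Horstein scheme and its variants appear in \cite{BZ,WFH,LEG,LKJ}. We take the use of fractional moments of posterior tails from \cite{BZ,WFH,LKJ}; for the binary symmetric channel, the achievability part of Theorem~\ref{th:pm_opt} is essentially the calculation in \cite{LKJ}. Estimation exponents without feedback are bounded in \cite{Merhav}, and guarantees that hold at all times are studied in \cite{SM}. Zong \cite{Zong} recently characterized the fixed-length feedback reliability function through a game that treats a few leading messages separately from the rest, as our encoder also does. These works do not optimize the MMSE exponent under exact information maximization. The fractional norms of the posterior used below go back to \cite{Gallager,Zig,Arikan}.

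\section{Problem statements}
A \emph{source} is a real random variable $W$ with a continuous CDF. The channel $P_{Y|X}$ is a DMC with inputs $\sX=\{1,\dots,k\}$, a finite set $\sY$ of reachable outputs, and capacity $C>0$. We call it \emph{positive} if all its transition probabilities are positive. An encoder is a sequence $\varphi=(\varphi_t)_{t\ge1}$ of measurable maps, with $X_t=\varphi_t(W,Y^{t-1})$. Let $\pi_t$ be the posterior law of $W$ given $Y^t$ and $F_t$ its CDF, so that $\mmse(W|Y^t)=\E[\Var(\pi_t)]$. Logarithms are natural. We consider three problems, the first two from \cite{Xu}.

\begin{itemize}[leftmargin=*]
\item Information maximization

Find the set $\sPhi$ of encoders that maximize $I(W;Y^n)$ for every $n$.

\item Greedy information maximization-distortion minimization

Assume $\E[W^2]<\infty$. Given the first $t-1$ maps of an encoder in $\sPhi$ and a history $y^{t-1}$, choose $\phi=\varphi_t(\cdot,y^{t-1})$ to minimize
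\begin{align}
\E[\Var(\pi_t)\,|\,Y^{t-1}=y^{t-1}] \label{eq:greedy}
\end{align}
among the choices that can be continued to an encoder in $\sPhi$.

\item Information maximization-distortion minimization over all steps

Assume $W\in[0,1]$. The exponent of an encoder is $\liminf_{t\to\infty}-\frac1t\log\mmse(W|Y^t)$, and $\cE(P_W)$ is its supremum over $\sPhi$. Let $\cE^*$ be the supremum of those $E\ge0$ for which there is a constant $c_E$ such that every source on $[0,1]$ has an encoder in $\sPhi$ with
\begin{align}
\mmse(W|Y^t)\le c_E\,e^{-Et}\quad\text{for all }t. \label{eq:uniform}
\end{align}
The encoder may depend on $P_W$. Clearly $\cE^*\le\cE(P_W)$. The problem is to find $\cE^*$.
\end{itemize}

\section{Optimal encoders for information maximization}
Let $\cP$ be the compact convex set of capacity-achieving input laws and $\sX_0$ the union of their supports. Fix $P^\circ\in\cP$ with support $\sX_0$. All laws in $\cP$ induce the same output law $P_Y^*$, which is positive, and $D(P_{Y|X=x}\|P_Y^*)=C$ for $x\in\sX_0$ \cite[Sec.~4.5]{Gallager}. Put
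\[
r_x(y)\deq\frac{P_{Y|X}(y|x)}{P_Y^*(y)},\qquad a\deq\max_{x\in\sX_0,\,y}r_x(y)>1 .
\]
Thus $P\in\cP$ if and only if $P$ is supported in $\sX_0$ and $\sum_xP(x)r_x\equiv1$. Expectations of these ratios are taken with outputs i.i.d.\ $P_Y^*$. The first lemma extends \cite[Theorems 1 and 2]{Xu} to all DMCs.

\begin{lemma}\label{lm:info}
The maximum of $I(W;Y^n)$ is $nC$. An encoder is in $\sPhi$ if and only if the law of $X_t$ given $Y^{t-1}$ is almost surely in $\cP$ for every $t$. In that case the outputs are i.i.d.\ $P_Y^*$ and
\begin{align}
\pi_t(\rd w)=r_{\varphi_t(w,Y^{t-1})}(Y_t)\,\pi_{t-1}(\rd w). \label{eq:bayes}
\end{align}
\end{lemma}
\begin{proof}
We have $I(W;Y^n)=\sum_{t\le n}I(X_t;Y_t|Y^{t-1})$. Each term is at most $C$, with equality exactly under the stated condition. Posteriors have no atoms, so the condition can be met after every history. Equation \eqref{eq:bayes} is Bayes' rule.
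\end{proof}

We also need a block form of this condition. A \emph{code tree} of depth $L$ is a list $c$ of maps $c_t:\sY^{t-1}\to\sX_0$, $t\le L$. Let $\cC_L$ be the finite set of such trees. For $c\in\cC_L$ and a law $\mu$ on $\cC_L$, put
\[
r_c(y^L)\deq\prod_{t=1}^Lr_{c_t(y^{t-1})}(y_t),\qquad r_\mu\deq\sum_c\mu(c)r_c .
\]
Call $\mu$ \emph{admissible} if $r_\mu\equiv1$. Labeling all nodes independently according to $P^\circ$ gives an admissible law $\mu^\circ$ of full support.

\begin{lemma}\label{lm:assign}
Fix a history and a finite partition of the source alphabet into cells of posterior masses $p_i$. Every information-maximizing continuation for $L$ steps gives a law $\nu_i$ on $\cC_L$ for each cell such that $\sum_ip_i\nu_i$ is admissible. Conversely, every such \emph{admissible assignment} $(\nu_i)$ arises in this way. After the $L$ steps, the masses are $p_i'=p_ir_{\nu_i}$.
\end{lemma}
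\begin{proof}
A continuation maps each $w$ to a tree; inputs outside $\sX_0$ occur with probability zero and can be replaced. Let $\nu_i$ be the law of this tree on cell $i$, and let $\mu=\sum_ip_i\nu_i$. The outputs have law $r_\mu\cdot(P_Y^*)^{\otimes L}$. For inputs in $\sX_0$, the condition of Lemma~\ref{lm:info} says exactly that the outputs are i.i.d.\ $P_Y^*$, that is, $r_\mu\equiv1$. Any laws $\nu_i$ can be realized by subdividing the cells, because the posterior has no atoms. The last claim follows from \eqref{eq:bayes}.
\end{proof}

An almost admissible assignment can be repaired without disturbing a small set of cells.

\begin{lemma}\label{lm:repair}
Let $\delta_0=\frac12\min_c\mu^\circ(c)$, $R=a^L$ and $0<\xi<1$. Suppose $\sum_ip_i\nu_i$ is within $\xi\delta_0/R$ of an admissible law in maximum norm. Let some cells of total mass at most $\delta_0$ be protected. Then there is an admissible assignment $(\nu_i')$ with $\nu_i'=\nu_i$ on the protected cells and $r_{\nu_i'}\le r_{\nu_i}+\xi$ on all cells.
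\end{lemma}
\begin{proof}
Write $\sum_ip_i\nu_i=\mu+\Delta$, where $\mu$ is the admissible law. Let $\omega$ be the part of this sum coming from protected cells, $|\omega|$ its mass, and $\epsilon=\xi/R$. Then
\[
\nu^\circ\deq\frac{\mu^\circ-\omega-(1-\epsilon)\Delta/\epsilon}{1-|\omega|}
\]
is nonnegative and sums to one. Give each unprotected cell the law $(1-\epsilon)\nu_i+\epsilon\nu^\circ$. The mixture becomes $(1-\epsilon)\mu+\epsilon\mu^\circ$, which is admissible, and $\epsilon r_{\nu^\circ}\le\xi$.
\end{proof}

\section{Optimal encoders for greedy distortion minimization}
Fix a history with posterior $\pi$, CDF $F$ and quantile function $Q$. For a map $\phi$ whose input law is in $\cP$, define as in \cite{Xu}
\[
\bb(x)\deq\int_{\{\phi=x\}}w\,\pi(\rd w),\qquad \bK(x,x')\deq\E[r_xr_{x'}].
\]
By \eqref{eq:bayes} the next posterior mean is $\sum_x\bb(x)r_x$, so \eqref{eq:greedy} equals $\int w^2\rd\pi-\bb^\top\bK\bb$.

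For $P\in\cP$ and a permutation $\sigma$ of $\sX$, let $u_j=\sum_{i\le j}P(\sigma(i))$. \emph{Posterior matching with law $P$ and order $\sigma$} sends $\sigma(j)$ when $F(W)\in[u_{j-1},u_j)$. Its vector is
\[
\bb_{P,\sigma}(\sigma(j))=\int_{u_{j-1}}^{u_j}Q(u)\,\rd u .
\]
We replace the Schur convexity used in \cite{Xu} by ordinary convexity, which holds for every channel.

\begin{theorem}\label{th:greedy}
For every DMC and every source of finite variance, the minimum of \eqref{eq:greedy} is attained by posterior matching with any pair $(P,\sigma)$ that maximizes $\bb_{P,\sigma}^\top\bK\bb_{P,\sigma}$. If the rows of the channel are distinct, these are the only minimizers, up to $\pi$-null sets.
\end{theorem}
\begin{proof}
A maximizing pair exists by compactness. Let $\phi$ have input law $P\in\cP$ and vector $\bb$. Put $\bv=\bK\bb$, choose $\sigma$ so that $\bv(\sigma(j))$ is nondecreasing in $j$, and let $\tilde\bb=\bb_{P,\sigma}$. Among sets of mass $u_j$, the integral of $w$ is minimized by $\{F<u_j\}$, uniquely up to null sets since $\pi$ has no atoms. Hence $\Delta_j\deq\sum_{i\le j}(\bb-\tilde\bb)(\sigma(i))\ge0$, and $\Delta_k=0$. Summation by parts gives
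\begin{align}
\tilde\bb^\top\bK\tilde\bb-\bb^\top\bK\bb
=2\sum_{j<k}\big[\bv(\sigma(j+1))-\bv(\sigma(j))\big]\Delta_j+(\tilde\bb-\bb)^\top\bK(\tilde\bb-\bb)\ge0, \label{eq:abel}
\end{align}
since $\bK$ is positive semidefinite. This proves the first claim.

Now let $\phi$ be optimal and the rows distinct. Suppose $\bv(x)=\bv(x')$ for two different inputs in the support of $P$. As $\pi$ has no atoms, their cells contain subsets of equal mass on which the integrals of $w$ differ, say by $\tau\ne0$. Exchanging these subsets preserves $P$ and increases $\bb^\top\bK\bb$ by $\tau^2\E[(r_x-r_{x'})^2]>0$, a contradiction. So $\bv$ is injective on the support of $P$. Since $\Delta_j$ does not change at unused inputs, equality in \eqref{eq:abel} forces all $\Delta_j=0$. Thus $\phi$ is posterior matching with $(P,\sigma)$ almost everywhere.
\end{proof}

Inputs with equal rows can be merged, so the last assumption loses nothing. The two symmetry conditions of \cite{Xu} turn out to describe exactly when the order is irrelevant.

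\begin{corollary}
Suppose the rows are distinct and $\cP=\{P\}$, with $P$ of full support. Every order is optimal for every source if and only if $P$ is uniform and $\bK$ is constant on its diagonal and constant off it.
\end{corollary}
\begin{proof}
Under these conditions, a change of order permutes $\bb$ and preserves $\bb^\top\bK\bb$. Conversely, take $Q(u)=\epsilon u-\mathbf 1\{u<m\}$ and let $\epsilon\downarrow0$. Then $\E[(\sum_xm_xr_x)^2]$ must not depend on the order, where $m_x$ is the length of the part of $[0,m)$ assigned to $x$. Small $m$ shows that the diagonal of $\bK$ is constant. If $P(x)<P(x')$, take $m=P(x')$. By strict convexity, an order starting with $x$ gives a smaller value than one starting with $x'$. So $P$ is uniform. Finally, $m=2/k$ shows that the off-diagonal entries agree.
\end{proof}

\section{Optimal exponent for distortion minimization over all steps}
For $0<s\le1$, define
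\[
\Lambda_x(s)\deq\E[r_x^s],\qquad T(s)\deq-\log\min_{x\in\sX_0}\Lambda_x(s),
\]
and extend both continuously to $s=0$. Then $T(1)=0$, and $\max_{[0,1]}T$ is the largest Chernoff information between $P_Y^*$ and a row $P_{Y|X=x}$ with $x\in\sX_0$. Let $g(m)\deq\min\{m,1-m\}$ and $\theta\deq s/(2+s)$, and put
\begin{align}
\beta_L(s)&\deq\sup_{0<m<1}\ \min_{\alpha,\alpha':\ m\alpha+(1-m)\alpha'\text{ admissible}}\frac{\E[g(mr_\alpha)^s]}{g(m)^s},
&B(s)&\deq\sup_{L\ge1}\frac{-\log\beta_L(s)}L, \label{eq:B}\\
\gamma_L(s)&\deq\min_{\mu\text{ admissible}}\E\Big[\Big(\sum_c\mu(c)r_c^{\theta}\Big)^{2+s}\Big],
&G(s)&\deq\sup_{L\ge1}\frac{-\log\gamma_L(s)}L, \label{eq:G}
\end{align}
where $\alpha,\alpha',\mu$ are laws on $\cC_L$. In \eqref{eq:B}, $mr_\alpha$ is the posterior after $L$ steps of an event with prior $m$. The minimum in \eqref{eq:G} is a convex program.

\begin{lemma}\label{lm:basic}
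The following hold for $0<s\le1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For an encoder in $\sPhi$ and a set $A$, $\E[\pi_{t+\ell}(A)^s|Y^t]\ge e^{-\ell T(s)}\pi_t(A)^s$.
\item The suprema over $L$ in \eqref{eq:B} and \eqref{eq:G} are limits, and $B(s)\le T(s)$.
\item Let $x$ minimize $\Lambda_x(s)$ over $\sX_0$, and let $P\in\cP$. If $g(m)\le P(x)$, the minimum in \eqref{eq:B} for $L=1$ is at most $e^{-T(s)}$. In particular, $B(s)=T(s)$ if $P(x)\ge1/2$.
\item For $P\in\cP$, $\ -\log\sum_xP(x)\Lambda_x(s)\le G(s)\le-\log\E[(\max_{x\in\sX_0}r_x)^{-2}]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each step multiplies the mass of $A$ by a mixture of the $r_x$, and the $s$th power is concave.

(b) Running two blocks in succession shows that $\beta_L$ is submultiplicative. Concatenating independent trees shows the same for $\gamma_L$. Fekete's lemma gives the limits. For $m\le a^{-L}/2$ we have $g(mr_\alpha)=mr_\alpha$, so (a) gives $\beta_L(s)\ge e^{-LT(s)}$.

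(c) Send $x$ on the less likely of the two events, and use the other event to complete the input law to $P$.

(d) For the first bound, take $L=1$ and $\mu=P$ and apply Jensen's inequality. For the second, $r_\mu\equiv1$ gives $\sum_c\mu(c)r_c^\theta\ge(\max_cr_c)^{\theta-1}$, and $(1-\theta)(2+s)=2$.
\end{proof}

\subsection{Sufficiency}
Fix $0<s<1$ and $0<E<\min\{B(s),G(s)\}$. We construct a function of the posterior that dominates the variance and contracts in expectation by $e^{-EL}$ in each block of $L$ steps.

Choose $L$ so large that $\beta_L(s)$ and $\gamma_L(s)$ are less than $\lambda\deq e^{-EL}/29$, and let $\mu$ attain $\gamma_L(s)$. By continuity there is $\vartheta\in(\theta,s)$ such that
\[
\E[\zeta^q]\le\lambda,\qquad\text{where }\ \zeta\deq\sum_c\mu(c)r_c^\vartheta\ \text{ and }\ q\deq s/\vartheta .
\]
Note that $1<q<3$ and $\rho\deq q-s<2$. Let $c_*$ be the tree that always sends a fixed minimizer of $\Lambda_x(s)$ over $\sX_0$, and write $r_*=r_{c_*}$. By Lemma~\ref{lm:basic}(b), $\E[r_*^s]=e^{-LT(s)}\le\beta_L(s)<\lambda$.

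With $\delta_0$ and $R$ from Lemma~\ref{lm:repair}, choose in turn $\xi>0$, $\delta>0$ and an integer $N$ such that
\begin{align}
\xi^s\le\lambda(\delta_0/2)^s,\qquad \xi^\vartheta+|\cC_L|R\delta\le\lambda^{1/q},\qquad \delta\le\min\Big\{\frac{\delta_0}4,\frac{\xi\delta_0}{2R}\Big\},\qquad N\ge\frac2{\delta^3}. \label{eq:const}
\end{align}
Put $A_0=(1+N/\delta)^3$ and $A_1=2RA_0/\lambda$. For a finite probability vector $p$, sorted so that $p_1\ge p_2\ge\cdots$, define
\[
\Gamma_j(p)\deq\Big(\sum_{i>j}p_i^\vartheta\Big)^q,\qquad H(p)\deq\sum_{j=1}^NA_1^j\,\Gamma_j(p).
\]
Deleting any $j$ entries instead of the $j$ largest gives an upper bound on $\Gamma_j$. Also, $\sum_{i>1}p_i\le\Gamma_1\le H\le2A_1^N\Gamma_0$. From $\Gamma_0^{1/q}\le j+\Gamma_j^{1/q}$ and $\Gamma_j^{1/q}\ge\sum_{i>j}p_i$ we get
\begin{align}
\Gamma_0(p)\le A_0\Gamma_j(p)\quad\text{if } j\le N\text{ and }\sum_{i>j}p_i>\delta. \label{eq:compare}
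\end{align}
The constants in the next lemma do not depend on the number of cells.

\begin{lemma}\label{lm:cells}
Suppose $p_1<1-\delta$, and let $D$ be a set of cells of total mass at most $\delta$. There is an admissible assignment that gives $c_*$ to every cell in $D$ and satisfies $\E[H(p')]\le28\lambda H(p)$.
\end{lemma}
\begin{proof}
Let $j$ be the largest index in $\{1,\dots,N\}$ with $\sum_{i>j}p_i>\delta$. It suffices to obtain
\begin{align}
\E[\Gamma_l(p')]\le27\lambda\Gamma_l(p)\quad\text{for }j\le l\le N. \label{eq:goal}
\end{align}
Indeed, each mass grows by a factor of at most $R$. By \eqref{eq:compare}, the terms of $H(p')$ with $l<j$ therefore total at most $2A_1^{j-1}RA_0\Gamma_j(p)\le\lambda H(p)$. There are three cases. Cells keep their original indices throughout.

\emph{Case 1: $j<N$ and $p_{j+1}\le\delta_0/2$.} By the maximality of $j$, the cells in $D\cup\{i>j\}$ have mass at most $2\delta+\delta_0/2\le\mu^\circ(c_*)$. Give them $c_*$, and give the other cells the common law that completes the mixture to $\mu^\circ$. Then $\Gamma_l(p')\le r_*^s\Gamma_l(p)$ for $l\ge j$, which implies \eqref{eq:goal}.

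\emph{Case 2: $j<N$ and $m\deq p_{j+1}>\delta_0/2$.} Here $\delta<m\le1/2$. So $D$ is contained in $\{i>j+1\}$, a set of mass at most $\delta$. Let $(\alpha,\alpha')$ attain the minimum in \eqref{eq:B} for $m$. Give $\alpha'$ to cells $1,\dots,j$, give $\alpha$ to cell $j+1$, and give $c_*$ to the rest. The mixture is within $\delta$ of $m\alpha+(1-m)\alpha'$. Apply Lemma~\ref{lm:repair}, protecting $\{i>j+1\}$.

For $l>j$, \eqref{eq:goal} follows as in Case 1. For $l=j$, use $p_1\le1-m$ and $(1-m)r_{\alpha'}=1-mr_\alpha$ to get
\[
\min\{p_1',p_{j+1}'\}\le g(mr_\alpha)+\xi .
\]
Delete cells $2,\dots,j$ and whichever of cells $1$ and $j+1$ is heavier under $p'$. Since $q<3$,
\[
\Gamma_j(p')\le4\big[g(mr_\alpha)^s+\xi^s+r_*^s\Gamma_{j+1}(p)\big].
\]
The expectation is at most $8\lambda[m^s+\Gamma_{j+1}(p)]\le8\lambda\Gamma_j(p)$.

\emph{Case 3: $j=N$.} For $i>N$, let $w_i=p_i^\vartheta/\sum_{l>N}p_l^\vartheta$. The denominator is at least $\delta p_{N+1}^{\vartheta-1}$, so $w_i\le p_{N+1}/\delta\le1/(N\delta)$. Let $U=\{i>N\}\setminus D$, and draw trees $c^{(i)}$, $i\in U$, independently from $\mu$. Consider the two vectors, indexed by $c\in\cC_L$,
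\[
\sum_{i\in U}p_i\big(\mathbf 1\{c^{(i)}=c\}-\mu(c)\big)\qquad\text{and}\qquad\sum_{i\in U}w_i\big(\mathbf 1\{c^{(i)}=c\}-\mu(c)\big).
\]
Their expected squared Euclidean norms add up to at most $\sum_{i\in U}(p_i^2+w_i^2)\le2/(N\delta)\le\delta^2$. Fix a realization in which both have norm at most $\delta$.

Give $c^{(i)}$ to each $i\in U$, give $c_*$ to $D$, and give $\mu$ to the other cells. The mixture is within $2\delta$ of $\mu$. Apply Lemma~\ref{lm:repair}, protecting $D$. Using the second vector and \eqref{eq:const},
\[
\frac{\Gamma_N(p')}{\Gamma_N(p)}\le\Big(\sum_{i>N}w_ir_{\nu_i'}^\vartheta\Big)^q\le\big(r_*^\vartheta+\zeta+|\cC_L|R\delta+\xi^\vartheta\big)^q\le9\,(r_*^s+\zeta^q+\lambda).
\]
The expectation is at most $27\lambda$.
\end{proof}

We apply this lemma at the coarsest scale at which the posterior is not concentrated. The set $D$ takes care of all coarser scales, and $\rho<2$ makes the finer scales negligible.

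\begin{lemma}\label{lm:ach}
$\cE^*\ge\min\{B(s),G(s)\}$ for every $0<s<1$.
\end{lemma}
\begin{proof}
Keep the constants above, and choose an integer $M\ge2$ so large that
\begin{align}
2A_1^NRA_0\sum_{i\ge1}M^{(\rho-2)i}\le\lambda. \label{eq:M}
\end{align}
For a law $\pi$ on $[0,1]$ without atoms, let $p^{(h)}$ list the masses of the $M^h$ equal subintervals of $[0,1]$, which we call the cells of level $h$. Put
\[
V(\pi)\deq\sum_{h\ge1}M^{-2h}H(p^{(h)}).
\]
By concavity, $\Gamma_0(p^{(h+1)})\le M^{(1-\vartheta)q}\Gamma_0(p^{(h)})=M^\rho\Gamma_0(p^{(h)})$. Hence $V\le1$ by \eqref{eq:M}.

Let $h_0\ge1$ be the first level at which all cells have mass less than $1-\delta$. It exists because $\pi$ has no atoms. For $h<h_0$, let $I_h$ be the cell of mass at least $1-\delta$. These cells are nested, with $I_0=[0,1]$. Measuring distance from a point of $I_{h_0-1}$ and using $H(p^{(h_0)})>\delta$,
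\begin{align}
\Var(\pi)\le\sum_{1\le h<h_0}M^{-2(h-1)}\pi(I_h^c)+M^{-2(h_0-1)}\le\frac{M^2}\delta V(\pi). \label{eq:varV}
\end{align}

Encode the next block by Lemma~\ref{lm:cells} at level $h_0$, with $D$ the set of cells outside $I_{h_0-1}$. The term $h_0$ of $V$ contracts by $28\lambda$ in expectation. At a level $h<h_0$, every cell other than $I_h$ has its mass multiplied by $r_*$, so that term contracts by $\lambda$. At a level $h>h_0$, \eqref{eq:compare} with $j=1$ shows that the new value of $H$ is at most
\[
2A_1^NR\,\Gamma_0(p^{(h)})\le2A_1^NRA_0\,M^{\rho(h-h_0)}H(p^{(h_0)}).
\]
By \eqref{eq:M}, these levels contribute at most $\lambda V(\pi)$ in total. So the new posterior $\pi'$ satisfies $\E[V(\pi')]\le29\lambda V(\pi)=e^{-EL}V(\pi)$.

By Lemma~\ref{lm:assign}, repeating this step defines a deterministic encoder in $\sPhi$. By \eqref{eq:varV}, it satisfies $\mmse(W|Y^{nL})\le M^2\delta^{-1}e^{-EnL}$. The MMSE is nonincreasing in time, so \eqref{eq:uniform} holds with $c_E=M^2\delta^{-1}e^{EL}$.
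\end{proof}

\subsection{Necessity}
For a law $\pi$ on $[0,1]$ without atoms, define
\[
u_\pi(d)\deq\min_{|I|=d}\pi(I^c),\qquad \Psi_s(\pi)\deq\sup_{d>0}d^2u_\pi(d)^s,
\]
where $I$ ranges over closed intervals of the real line. Chebyshev's inequality gives $\Psi_1(\pi)\le4\Var(\pi)$. Let $\cS$ be a family of pairs, each consisting of a source on $[0,1]$ and an encoder in $\sPhi$ for it. Put
\[
e(s)\deq\liminf_{t\to\infty}-\frac1t\log\sup_{\cS}\E[\Psi_s(\pi_t)],\qquad0<s\le1 .
\]
This function is nondecreasing, and a bound on the MMSE controls only $e(1)$. The next lemma transfers that control to smaller $s$. It uses the fact that a distant set of small posterior mass keeps contributing to the error at later steps.

\begin{lemma}\label{lm:boot}
Let $\kappa=1/(2\log a)$. If $T(s)<E<e(s)$, then $e(s')\ge E$ for $s'=\max\{s/2,\ s-\kappa(E-T(s))\}$.
\end{lemma}
\begin{proof}
Fix a pair in $\cS$, a history $y^t$, and $d$ with $m\deq u_{\pi_t}(d)>0$. We claim that
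\begin{align}
d^2m^{s'}\le18e^E\sum_{\ell\ge0}e^{E\ell}\,\E[\Psi_s(\pi_{t+\ell})|y^t]. \label{eq:boot}
\end{align}
If $u_{\pi_t}(d/3)\ge\sqrt m/2$, then $\Psi_s(\pi_t)\ge d^2m^{s/2}/18$, and the term $\ell=0$ suffices.

Otherwise there is an interval $I$ of length $d/3$ with $\pi_t(I^c)<\sqrt m/2$. Let $A$ be the complement of the concentric interval of length $d$, so that $\pi_t(A)\ge m$. Take $\ell=\lfloor\kappa\log(1/m)\rfloor$. Then $a^\ell\le m^{-1/2}$, so $\pi_{t+\ell}(I)>1/2$ whatever the outputs are. An interval of length $d/3$ is disjoint from $A$ or from $I$. In either case, its complement has $\pi_{t+\ell}$-mass at least $\pi_{t+\ell}(A)$. By Lemma~\ref{lm:basic}(a),
\[
e^{E\ell}\,\E[\Psi_s(\pi_{t+\ell})|y^t]\ge\frac{d^2}9\,m^se^{(E-T(s))\ell}\ge\frac{d^2}{9e^E}\,m^{s-\kappa(E-T(s))}.
\]
This proves \eqref{eq:boot}. Taking the supremum over $d$ and averaging over $y^t$,
\[
\sup_\cS\E[\Psi_{s'}(\pi_t)]\le18e^Ee^{-Et}\sum_{n\ge0}e^{En}\sup_\cS\E[\Psi_s(\pi_n)].
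\]
The series converges because $E<e(s)$.
\end{proof}

\begin{lemma}\label{lm:threshold}
Suppose $0<E<e(1)$ and $e(s)\le T(s)+O(s)$ as $s\downarrow0$. Then there is $s_0\in[0,1)$ such that $T(s_0)\ge E$ and $e(s)>E$ for all $s>s_0$.
\end{lemma}
\begin{proof}
Let $s_0=\inf\{s:e(s)>E\}$. If $s_0=0$, the hypothesis gives $T(0)\ge E$. Suppose $s_0>0$ and $T(s_0)<E$. Choose $s\ge s_0$ with $e(s)>E$, so close to $s_0$ that $T(s)<E$ and $\max\{s/2,s-\kappa(E-T(s))\}<s_0$. Apply Lemma~\ref{lm:boot} with a number in $(E,e(s))$ in place of $E$. It gives $e(s')>E$ for some $s'<s_0$, a contradiction. So $T(s_0)\ge E$, and $s_0<1$ because $T(1)=0$.
\end{proof}

The function $G$ enters through a weak-type form of the inequality between moments and R\'enyi entropy (compare \cite{Arikan,LYZ}).

\begin{lemma}\label{lm:renyi}
If some source in $\cS$ has a bounded density, then $e(s)\le G(s)$.
\end{lemma}
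\begin{proof}
For that pair, let $f_t$ be the density of $\pi_t$ and write $\Psi=\Psi_s(\pi_t)$. Let $J\ge0$ be the least integer with $4^{-J}\le\Psi$. Since $f_t\le a^t\|f_0\|_\infty$, we have $u_{\pi_t}(d)\ge1/2$ for $d=1/(2a^t\|f_0\|_\infty)$. Hence $J=O(t+1)$, uniformly in the history.

Let $I_0=[0,1]$, and let $I_j$ attain $u_{\pi_t}(2^{-j})$, so that $\pi_t(I_j^c)\le(4^j\Psi)^{1/s}$. The sets $I_J$ and $I_{j-1}\setminus I_j$, $1\le j\le J$, cover $[0,1]$. As $1-\theta=2\theta/s=2/(2+s)$, H\"older's inequality gives
\[
\int f_t^\theta\le2^{-J(1-\theta)}+\sum_{j=1}^J2^{-(j-1)(1-\theta)}(4^j\Psi)^{\theta/s}\le(2J+1)\Psi^{1/(2+s)}.
\]
Let $\mu$ be the law of the code tree of the first $t$ steps, which is admissible. By \eqref{eq:bayes}, $\int f_t^\theta\ge\|f_0\|_\infty^{\theta-1}\sum_c\mu(c)r_c^\theta$. Therefore
\[
e^{-tG(s)}\le\gamma_t(s)\le O\big((t+1)^3\big)\,\E[\Psi_s(\pi_t)].\qedhere
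\]
\end{proof}

\subsection{The optimal exponent}
Lemmas~\ref{lm:ach}, \ref{lm:threshold} and \ref{lm:renyi} lead to the main result.

\begin{theorem}\label{th:main}
For every DMC of positive capacity,
\[
\cE^*=\sup_{0<s<1}\min\{B(s),G(s)\}.
\]
If the channel is positive, then every source on $[0,1]$ with a bounded density also satisfies
\begin{align}
\cE^*\le\cE(P_W)\le\sup_{0<s<1}\min\{T(s),G(s)\}. \label{eq:each}
\end{align}
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:ach}, only the upper bounds remain. Let $0<E<\cE^*$. Let $\cS$ contain every source on $[0,1]$, each with an encoder satisfying \eqref{eq:uniform} for a common exponent larger than $E$. Then $e(1)>E$.

Consider the source that spreads mass $m$ uniformly on $[0,\frac13]$ and mass $1-m$ uniformly on $[\frac23,1]$. Put $m_t=\pi_t([0,\frac13])$. An interval of length $1/4$ misses one of the two pieces, so
\begin{align}
\E[g(m_t)^s]\le16\sup_\cS\E[\Psi_s(\pi_t)]\quad\text{for all }m\text{ and }t. \label{eq:twopiece}
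\end{align}
For $m=a^{-t}/2$ we have $g(m_t)=m_t$, and Lemma~\ref{lm:basic}(a) bounds the left side below by $m^se^{-tT(s)}$. Thus $e(s)\le T(s)+s\log a$, and Lemma~\ref{lm:threshold} provides $s_0$. Fix $s\in(s_0,1)$. Lemma~\ref{lm:renyi} gives $G(s)>E$.

We next show that $B(s)\ge E'\deq\min\{E,T(s)\}$. Let $m_*=\min_{x\in\sX_0}P^\circ(x)$. As $e(s)>E$, there is an $L$ for which the right side of \eqref{eq:twopiece} at $t=L$ is at most $e^{-EL}m_*^s$. By Lemma~\ref{lm:assign}, each $m$ with $g(m)\ge m_*$ then has an $L$-step assignment whose ratio in \eqref{eq:B} is at most $e^{-E'L}$. By Lemma~\ref{lm:basic}(c), each other $m$ has a one-step assignment with ratio at most $e^{-E'}$.

Start from any prior $m$ and run these assignments in rounds, choosing each according to the current posterior, again denoted $m_t$. If $m_t\in\{0,1\}$, use the input law $P^\circ$. Then $e^{E't}g(m_t)^s$ is a supermartingale along the ends of the rounds. For $n>L$, let $\tau$ be the first end of a round at or after $n-L$. Then $\tau\le n$ and $g(m_n)\le a^Lg(m_\tau)$. Optional stopping gives $\beta_n(s)\le a^Le^{-E'(n-L)}$, so $B(s)\ge E'$.

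Letting $s\downarrow s_0$ and using $T(s_0)\ge E$ gives $\sup_s\min\{B(s),G(s)\}\ge E$. This proves the formula.

For \eqref{eq:each}, let $0<E<\cE(P_W)$, and let $\cS$ consist of the given source with one encoder of exponent larger than $E$. With $a_-=\min_{x,y}r_x(y)>0$, we have $u_{\pi_t}(d)\ge a_-^tu_{\pi_0}(d)$. Hence $e(s)\le s\log(1/a_-)$. Lemmas~\ref{lm:threshold} and \ref{lm:renyi} give $T(s_0)\ge E$ and $G(s)>E$ for $s>s_0$. Let $s\downarrow s_0$ again.
\end{proof}

Two examples show that both $B$ and $G$ are needed. First take the $k$-ary symmetric channel
\begin{align}
P_{Y|X}(y|x)=(1-\epsilon)\mathbf 1\{y=x\}+\epsilon/k,\qquad0<\epsilon<1. \label{eq:ksc}
\end{align}
Here $G\ge T$ by Lemma~\ref{lm:basic}(d), and $T(s)\to s\log(1/\epsilon)$ for $s<1$ as $k\to\infty$. On output $y$, the posterior mean moves by $1-\epsilon$ times the amount it would move on learning $X_t=y$. So each step multiplies the MMSE by at least $1-(1-\epsilon)^2$, and $\cE^*\le-\log(\epsilon(2-\epsilon))<\log(1/\epsilon)$. For large $k$, therefore, $B$ cannot be omitted or replaced by $T$.

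Second, take the disjoint union of a noiseless $n$-ary channel and an $n^2$-ary erasure channel with erasure probability $1/2$. At capacity each part is used half the time. The erasure symbol has probability $1/4$ and $\max_xr_x=2$ there, so $G\le\log16$ by Lemma~\ref{lm:basic}(d). An event of mass $m\le1/2$ can be packed into the noiseless inputs so that at most one output leaves it undecided. This gives $\beta_1(s)\le(2n)^{s-1}$. Hence $\sup_sB(s)\ge\log(2n)>\cE^*$ for $n>8$.

\subsection{Consequences for posterior matching}
In this subsection, posterior matching uses the same order at every step.

\begin{theorem}\label{th:pm_opt}
Suppose the channel is
\begin{enumerate}[label=(\roman*)]
\item a $k$-ary erasure channel,
\item a binary-input output-symmetric channel, or
\item the $k$-ary symmetric channel \eqref{eq:ksc} with $\epsilon\le k^{-2}$.
\end{enumerate}
Then $\cE^*=\max_{[0,1]}T$, and posterior matching satisfies $\mmse(W|Y^t)\le e^{-t\cE^*}$ for every source on $[0,1]$. If the channel is also positive, posterior matching attains $\cE(P_W)=\cE^*$ for every such source with a bounded density.
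\end{theorem}
\begin{proof}
Theorem~\ref{th:main} and $B\le T$ give the upper bounds. In all three cases the input law is uniform and $\Lambda_x=\Lambda$ does not depend on $x$. Estimating $W$ by its posterior median, and bounding squared error by absolute error, gives
\[
\mmse(W|Y^t)\le\int_0^1\E[g(F_t(w))]\,\rd w .
\]
Fix $w$, and let $m$ and $m'$ be consecutive values of $F_t(w)$.

In (i), with erasure probability $\epsilon$, at most one unerased output leaves $m'\in(0,1)$. So $\E[g(F_t(w))]\le(\epsilon+(1-\epsilon)/k)^t$, and $\epsilon+(1-\epsilon)/k=\min\Lambda$.

In the other cases it suffices, as $g\le g^s$, to show that $\E[g(m')^s]\le\Lambda(s)g(m)^s$ for all $s$, or for a minimizer $s>0$ of $\Lambda$. By symmetry, assume $m\le1/2$. If $m\le1/k$, then $m'=mr_x$ for a single input $x$, and the inequality holds for all $s$. This settles (ii).

In (iii), we have $a=k-(k-1)\epsilon\in[k-1,k]$ and $k\Lambda(s)=(k-1)\epsilon^s+a^s$. The minimizer $s\in(0,1)$ satisfies $(k-1)\epsilon^s\log(1/\epsilon)=a^s\log a$, so $(k-1)\epsilon^s\le a^s/2$. Let $1/k<m\le1/2$ and $j=\lfloor km\rfloor$. Then $j$ outputs give $1-m'=\epsilon(1-m)$, another $k-j-1$ give $m'=\epsilon m$, and the remaining one gives $g(m')\le1/2$. Using $v^s-1\le s(v-1)$,
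\begin{align*}
\frac{k\,\E[g(m')^s]}{m^s}-(k-1)\epsilon^s
&\le j\epsilon^s\Big[\Big(\frac{1-m}m\Big)^s-1\Big]+\Big(\frac k2\Big)^s\\
&\le s(k-2)\epsilon^s+a^s\Big[1-s\Big(1-\frac k{2a}\Big)\Big]\le a^s .
\end{align*}
The last step holds because $(k-2)\epsilon^s\le a^s\frac{k-2}{2(k-1)}\le a^s(1-\frac k{2a})$.
\end{proof}

We leave open whether posterior matching attains $\cE^*$ on \eqref{eq:ksc} when $k\ge3$ and $\epsilon>k^{-2}$. Without symmetry it can fail to do so, because one tail of the posterior is always sent on the input that suppresses it more slowly.

\begin{theorem}\label{th:pm_sub}
Consider a positive binary-input channel with capacity-achieving law $P$, whose inputs can be labeled so that
\begin{align}
P(2)\ge\tfrac12\qquad\text{and}\qquad\Lambda_2(s)<\Lambda_1(s)\ \text{ for }0<s<1. \label{eq:asym}
\end{align}
Then every source on $[0,1]$ with a bounded density has
\[
\cE(P_W)=\cE^*=\sup_{0<s<1}\min\{T(s),G(s)\},
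\]
and posterior matching with either fixed order has a strictly smaller exponent. Condition \eqref{eq:asym} holds for
\begin{enumerate}[label=(\roman*)]
\item every positive channel with two inputs, two outputs and $C>0$ that is not a binary symmetric channel;
\item a family of channels with three outputs that satisfy all three conditions of \cite[Theorem 3]{Xu}.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lm:basic}(c) gives $B=T$, so the formula follows from Theorem~\ref{th:main}. Let $s_1\in(0,1)$ minimize $\Lambda_1$. By \eqref{eq:asym} and Lemma~\ref{lm:basic}(d), both $T(s_1)$ and $G(s_1)$ exceed $-\log\Lambda_1(s_1)$. We show that the exponent of posterior matching is at most this number.

After reflecting the source if necessary, input $1$ is sent on the lower part of the posterior. Choose $w_1<w_2$ with $F_0(w_1)=P(1)/2$ and $F_0(w_2)=P(1)$. Let $S_t=\sum_{i\le t}\log r_1(Y_i)$, and let $\Omega_n$ be the event that $\max_{t\le n}S_t\le0$ and $S_n\ge-\sqrt n$. On $\Omega_n$, almost every point of $[0,w_2]$ sends input $1$ throughout, so
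\[
\Var(\pi_n)\ge(w_2-w_1)^2F_n(w_1)(1-F_n(w_2))\ge\tfrac12(w_2-w_1)^2P(1)P(2)\,e^{S_n}.
\]
Under the tilted output law $P_Y^*r_1^{s_1}/\Lambda_1(s_1)$, the walk $S_t$ has mean zero and positive variance. By the central limit theorem, $\{-\sqrt n\le S_n\le0\}$ has probability at least some $c>0$ for large $n$. On this event, the cyclic shift of the increments that starts after the maximum of the walk lies in $\Omega_n$. So $\Omega_n$ has tilted probability at least $c/n$, and
\[
\E[e^{S_n}\mathbf 1_{\Omega_n}]\ge\Lambda_1(s_1)^n\,e^{-\sqrt n}\,c/n .
\]
This gives the required bound.

To verify (i) and (ii), write $r_2=1+Z$ and $r_1=1-\eta Z$, where $\eta=P(2)/P(1)$ and $\E Z=0$. Put
\[
f(z)=(1+z)\log(1+z)-z,\qquad\psi(z)=f(-z)-f(z)=\sum_{n\ge3\text{ odd}}\frac{2z^n}{n(n-1)}.
\]
The law $P$ achieves capacity exactly when $\E f(Z)=\E f(-\eta Z)$.

(i) Let $Z$ take the values $-z_-<0<z_+$, and label the inputs so that $\min r_2\le\min r_1$. Put $\Delta(v)=\E(r_2-v)_+-\E(r_1-v)_+$. As the means agree, $\E h(r_2)-\E h(r_1)=\int h''\Delta$ for smooth $h$ on $(0,\infty)$. The capacity condition thus reads $\int\Delta(v)v^{-1}\rd v=0$.

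The function $\Delta$ is nonnegative up to $\min r_1$ and affine from there to the smaller of the two maxima. After that it has the sign of $\max r_2-\max r_1$ until it vanishes. If $\Delta\equiv0$, then $\eta=1$ and $z_-=z_+$, so the channel is binary symmetric. Otherwise $\Delta$ must change sign exactly once, from positive to negative. As $v^{s-1}$ is decreasing,
\[
\Lambda_2(s)-\Lambda_1(s)=-s(1-s)\int v^{s-1}\Delta(v)\,v^{-1}\rd v<0 .
\]
The sign change also forces $z_->\eta z_+$ and $\eta z_->z_+$. Hence $z_->z_+$ and $\E\psi(Z)<0$. If $\eta\le1$, we would have $\E f(-\eta Z)\le\E f(-Z)<\E f(Z)$, contradicting the capacity condition. So $P(2)>1/2$.

(ii) Fix any $0<z_1<z_2<z_3<1$. Since $\psi(z)/z$ is strictly increasing on $(0,1)$, there is $\tau\in(0,1)$ with
\[
\psi(z_2)/z_2=\tau\psi(z_1)/z_1+(1-\tau)\psi(z_3)/z_3 .
\]
On three outputs, let $Z$ take the values $-z_1,z_2,-z_3$, and let $P_Y^*$ be proportional to $\tau/z_1,\ 1/z_2,\ (1-\tau)/z_3$. Then $\E Z=\E\psi(Z)=0$. The channel with rows $(1-Z)P_Y^*$ and $(1+Z)P_Y^*$ is positive, has linearly independent rows, and achieves capacity at the uniform input. Both diagonal entries of $\bK$ equal $1+\E Z^2$. So Xu's three conditions hold.

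For odd $n$, the moment $\E Z^n$ has the sign of $1-\tau(z_1/z_2)^{n-1}-(1-\tau)(z_3/z_2)^{n-1}$. This expression is strictly concave in $n$ and vanishes at $n=1$. Since $\sum_{n\ge3\text{ odd}}\E Z^n/(n(n-1))=0$, these moments change sign exactly once, from positive to negative. The weights $n(n-1)\binom sn$ are positive and strictly increasing along odd $n\ge3$. Therefore
\[
\Lambda_2(s)-\Lambda_1(s)=2\sum_{n\ge3\text{ odd}}\binom sn\E Z^n<0.\qedhere
\]
\end{proof}

On the channels in (ii), posterior matching solves the greedy problem at every step. Nevertheless, for every source on $[0,1]$ with a bounded density, the encoder of Lemma~\ref{lm:ach} with $E$ close to $\cE^*$ conveys the same mutual information at every step and has exponentially smaller MMSE.

\end{document}
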